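# Valuing before learning: the horizon exponent for approximately bilinear decision processes with light-tailed features

Claude

*Autonomous unpublished manuscript*

ABSTRACT

An organisation considering offline reinforcement learning would like to know the value of the best policy before it has the data to learn one. For single-step linear models with $d$ features, order $\sqrt d$ observations are known to suffice under distributional assumptions. We determine the cost for sequential decisions. We study processes of fixed horizon $H$ whose rewards are linear, and whose transition densities are bilinear, in $d$ features up to an error $\zeta$. The feature law is known and light-tailed, and the logging policy is known and has overlap. For each starting step, the log holds $n$ independent windows of $\ell$ consecutive decisions. With $m=\lceil H/\ell\rceil$, we estimate the optimal value with error of order $d^{1/4}n^{-1/2}(1+d/n)^{(m-1)/2}+\zeta$; for $\ell\ge2$ this also assumes a Poincaré inequality. For Gaussian features and every $\zeta>0$, the first term, capped at one, is optimal up to a power of $\log(e/\zeta)$, even for detecting that actions matter. At a fixed small accuracy and suitably small positive $\zeta$, the sample complexity is therefore $\Theta(d^{1-1/(2m)})$. This is $\sqrt d$ for whole episodes and $d^{1-1/(2H)}$ for isolated transitions, while learning needs at least order $d$. If transitions are linear only in the current features, accuracy of order $1/\log d$ needs order $d$ episodes already at $H=2$.

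## 1. Introduction

A firm weighing a reinforcement-learning (RL) programme for replenishment or fulfilment needs an estimate of what the best policy would earn. Learning a good policy and evaluating it gives that figure only after the data have been paid for. The useful question is whether the figure is available earlier, from a log too small to teach any good policy.

Dang et al. [1] approach this question through action–outcome coupling, the variance of the expected outcome across actions. It gives a ceiling on the attainable gain, and in a single-step model with $d$ degrees of freedom it is detectable at size about $\sqrt d/n$. Their work leaves two matters open. The ceiling can be loose, so it can stop a project but cannot show that a gain of that size exists. For sequential decisions, they define a condition of downstream responsiveness but give no sample size at which it can be decided.

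We answer both questions in a sequential version of their interacted regression. The answer depends on how the log was sampled. Let $m$ be the number of recorded stretches that must be placed end to end to span the horizon. Each junction between stretches multiplies the squared error by $1+d/n$, and no estimator avoids this cost. Steps inside a stretch cost only a constant, although each contains a maximisation whose solution cannot be learned.

The second fact is the less expected one. A Monte Carlo return evaluates a known policy, and here the optimal policy is out of reach. We show that, as seen from the preceding step, optimal behaviour is equivalent to a state-blind mixture of actions plus a linear bonus. Both can be estimated from order $\sqrt d$ observations.

The paper makes four contributions, under the assumptions of §3.2:

(i) an estimator of the optimal value that needs polynomially fewer windows than features at every fixed horizon, with a version whose horizon dependence is polynomial once $n\gtrsim Hd$ (Theorem 1);

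(ii) the state-blind representation, which brings the cost for whole episodes down to $\sqrt d$ (Proposition 1);

(iii) a lower bound, for any positive approximation error, that identifies the exponent $1-1/(2m)$ and applies even to detection (Theorem 2, Corollary 1);

(iv) a proof that linearity in the current features alone does not give these rates (Theorem 3).

## 2. Related work

*Estimating an optimal value.* Kong, Valiant and Brunskill [2] estimate the optimal value of a linear contextual bandit with Gaussian contexts to accuracy $\delta$ from about $K\sqrt d/\delta^2$ samples, where $K$ is the number of actions. Lee et al. [3] retain the factor $\sqrt d$ for sub-Gaussian contexts with known moments, at a cost exponential in $1/\delta$. These are the closest results, and both concern one step. Exponents of the form $1-1/k$ also arise in [2, 4], from chains of inner products used to handle an unknown covariance. Our covariance is known, and the chain runs through time. Recent work compares policy existence with policy improvement [5], bounds optimal stopping costs over finitely many cells [6], and estimates best values under exogenous contexts [7]. We know of no earlier polynomial saving in the feature dimension for the optimal value of a process with unknown dynamics.

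*Linear models and trajectory data.* Our transition model is an approximate form of the bilinear model of Yang and Wang [8], a subclass of the linear Markov decision processes of Jin et al. [9]. Trajectories give no worst-case advantage over isolated transitions for evaluation with general value functions [10], but they do help learning under linear realisability [11]. Here the advantage is an exact power of $d$ for every window length.

*Techniques.* Smoothing a nonsmooth functional and estimating the result without bias goes back to Lepski, Nemirovski and Spokoiny [12]; see also [3, 13]. Lemma 3 is a form of the Poisson variance identity [14]. Proposition 1(b) is modelled on Stein's Gaussian identity, and its proof iterates a Poincaré inequality in the manner of [15]. The recursive return resembles that of [16]. The lower bounds borrow exponential weights from Combes and Thomas [17] and a hidden non-Gaussian direction from [18].

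## 3. The sequential model and the valuation target

### 3.1. Setting and notation

At step $h=1,\dots,H$ the state is $s_h$ and an action $a_h\in\{1,\dots,K\}$ is taken. The reward $y_h$ and next state are then drawn given $(s_h,a_h)$. Write $r_{h,a}(s)$ for the mean reward and $P_{h,a}f(s)=\mathbb E[f(s_{h+1})\mid s_h=s,a_h=a]$. The target is $V^\star=\mathbb E V_1^\star(s_1)$, where
$$Q^\star_{h,a}=r_{h,a}+P_{h,a}V^\star_{h+1},\qquad V_h^\star=\max_aQ^\star_{h,a},\qquad V^\star_{H+1}=0.$$

Let $\mu_h$ be the law of $s_h$ under a Markov logging policy $\pi_b$. The feature vector $x_h=x_h(s_h)\in\mathbb R^d$ has first coordinate $1$ and is whitened, so that $\mathbb E x_hx_h^\top=I$ under $\mu_h$.

*Notation.* We identify $w\in\mathbb R^d$ with the function $\langle w,x_h\rangle$. The orthogonal projection onto such functions is $\Pi_hf=\mathbb E[x_hf]$. An unmarked norm is Euclidean for vectors, Hilbert–Schmidt for matrices and tensors, and $L^2(\mu_h)$ for functions. The $L^j$ norm is $\|\cdot\|_j$. Unless stated otherwise, constants $c,C>0$ depend only on $H$, $K$ and the parameters $\epsilon_0$ and $\kappa\ge1$ below.

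### 3.2. Assumptions

**Table 1.** Assumptions, imposed at every step. Here $x_h'$ is an independent copy of $x_h$.

| # | Assumption | Statement |
|---|---|---|
| A1 | Logging | $\pi_b$ is known, $\pi_b(a\mid s)\ge\epsilon_0>0$, and $\mathbb Ey_h^4\le1$ under $\pi_b$. |
| A2 | Known, light-tailed features | The law of $x_h$ is known and has all moments. For all $u$ and all integers $j\ge1$, $\lVert\langle u,x_h\rangle\rVert_4\le\kappa\lVert u\rVert$ and $\lVert\langle x_h,x_h'\rangle\rVert_j\le\kappa j\sqrt d$. |
| A3 | Bilinearity up to $\zeta\in[0,1]$ | Each $r_{h,a}$ is within $\zeta$ of a linear function in $L^2(\mu_h)$. For $h<H$, the transition has a density $p_{h,a}(s,s')$ with respect to $\mu_{h+1}$, within $\zeta$ of some $x_h(s)^\top M_{h,a}x_{h+1}(s')$ in $L^2(\mu_h\otimes\mu_{h+1})$. |
| A4 | Poincaré inequality | $\operatorname{Var}f(x_h)\le\kappa^2\,\mathbb E\lVert\nabla f(x_h)\rVert^2$ for all polynomials $f$. |

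The rewards and the matrices $M_{h,a}$ are unknown, and no sparsity is assumed. An intercept followed by a standard Gaussian vector satisfies A2 and A4 with $\kappa=3$. A Poincaré inequality for all smooth functions gives exponential tails [19], so it implies the moment bounds of A2 whenever $\|x_h\|=O(\sqrt d)$. This covers, for example, the uniform laws on a solid cube and on a sphere.

### 3.3. Information accounting

A *window* starting at $h$ is the record
$$(s_h,a_h,y_h,\dots,s_{h+\ell-1},a_{h+\ell-1},y_{h+\ell-1},s_{h+\ell})$$
from an episode run under $\pi_b$, cut off after $y_H$. The log contains $n$ windows for each $h$, all independent. The case $\ell=1$ is the usual dataset of independent transitions. For $\ell=H$, such a log can be extracted from $Hn$ whole episodes.

**Definition 1** (Valuation frontier). *With $m=\lceil H/\ell\rceil$, put*
$$\mathcal R=\frac{d^{1/4}}{\sqrt n}\Big(1+\frac dn\Big)^{(m-1)/2}.$$

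## 4. Theory

### 4.1. One backward step without a policy

Fix a step and drop its index. For a $K\times d$ matrix $\Theta$ with rows $\theta_a$, the projected value function is
$$w(\Theta)=\mathbb E\big[x\max_a\langle\theta_a,x\rangle\big].$$
With far fewer than $d$ observations, $\Theta$ cannot be estimated in norm. The next result gives two ways to pass $w(\Theta)$ backwards nonetheless.

**Proposition 1** (Two surrogates for a value function). *Assume A2. Let $Z_1,Z_2,\dots$ be i.i.d. matrices with mean $\Theta$ and $\mathbb E\langle Z,A\rangle^2\le\sigma^2\|A\|^2$ for all $A$, with $\sigma$ known. Observe the first $N$, where $N$ is an independent Poisson variable of mean $\nu$. Put $\eta_0=\sigma d^{1/4}/\sqrt\nu$. With $C$ depending only on $K$ and $\kappa$:*

(a) *There is an estimator $\hat w$ such that, for every unit vector $u$,*
$$\mathbb E\langle u,\hat w-w(\Theta)\rangle^2\le C\eta_0^2,\qquad \mathbb E\|\hat w-w(\Theta)\|^2\le C\sqrt d\,\eta_0^2 .$$

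(b) *Under A4 there are estimators $\hat c\in\mathbb R^K$ and $\hat v\in\mathbb R^d$ such that*
$$\mathbb E\|\hat c\|^2\le C,\qquad \mathbb E\Big\|\hat v+\sum_a\hat c_a\theta_a-w(\Theta)\Big\|^2\le C\eta_0^2 .$$

*Proof.* Smooth the maximum at scale $\eta_0$ and estimate the Taylor series of the resulting functional term by term. In (b), subtracting the state-blind mixture cancels the part of each derivative that costs the extra $\sqrt d$. Details are in Appendix B.1. □

The surrogate in (a) is explicit but noisy. The surrogate in (b) is accurate in norm but contains the unknown $\theta_a$. Inside a window this is harmless, because the observed return can stand in for $\langle\theta_a,x\rangle$.

### 4.2. Estimating the optimal value

**Theorem 1** (Valuation). *Assume A1–A3.*

(a) Fixed horizon. *If $\ell\ge2$, assume also A4. For all $n$ and $d$ there is an estimator that satisfies, with probability at least $0.9$,*
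$$|\hat V-V^\star|\le C(\mathcal R+\zeta).$$

(b) Long horizon. *Suppose $|y_h|\le1$, and that under every policy the law of $s_h$ has density at most $C_\star$ with respect to $\mu_h$. There is $C'=C'(K,\kappa,\epsilon_0)$ such that, for $n\ge C'Hd$, an estimator using only single transitions satisfies, with probability at least $0.9$,*
$$|\hat V-V^\star|\le C'\sqrt{C_\star}\,\big(H^{5/2}d^{1/4}n^{-1/2}+H^2\zeta\big).$$

*Proof.* Algorithm 1 (§5) applies Proposition 1(b) inside a window and Proposition 1(a) at the junctions. A transition operator has bounded Hilbert–Schmidt norm, so it removes almost all the noise of $\hat w$ from the next regression function. That noise remains in the regression's variance, which grows by the factor $1+d/n$. Details are in Appendix B.2. □

The proof of (a) also works with the maximum replaced by the average over actions. The gain over the uniform reference design of [1] is therefore estimable at the same rate.

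### 4.3. Detectability and learnability

Call a process *decoupled* if $Q^\star_{h,a}$ never depends on $a$. Every policy then has the same value.

**Theorem 2** (Sequential detectability). *Let $K\ge2$, $\zeta\in(0,1]$, $n\ge1$ and $d\ge d_0(H)$. Consider the processes satisfying A1–A4 with uniform logging and with features consisting of an intercept and a standard Gaussian vector. Put*
$$\Delta=c\,\log^{-H}(e/\zeta)\,\min\{1,\mathcal R\}.$$
*No test distinguishes the following hypotheses with both error probabilities at most $1/3$:*

- *the process is decoupled and $V^\star=0$;*
- *the logging policy has value $0$ and $V^\star\ge\Delta$.*

*In particular, no estimator has error below $\Delta/2$ with probability $2/3$ throughout this class.*

*Proof.* The first action affects the last reward through a chain of hidden directions, one per step. Their posterior is strongly log-concave. A weighted coupling shows that the influence of observed rewards falls by $\sqrt{n/d}$ at each passage between windows. Details are in Appendix B.3. □

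**Corollary 1** (The horizon exponent). *Fix $H$, $\ell$, $K\ge2$, $\kappa\ge3$ and $\epsilon_0\le1/K$. Let $n^\star$ be the least $n$ that permits error at most $\delta$, with probability $0.9$, under A1–A4 with $\zeta=\delta^2$. For all sufficiently small $\delta$ and all $d\ge d_0(H)$,*
$$\frac{c\,\mathcal N}{\log^{2H}(1/\delta)}\le n^\star\le C\mathcal N,\qquad \mathcal N=\frac{\sqrt d}{\delta^2}+\frac{d^{1-1/(2m)}}{\delta^{2/m}} .$$

*Proof.* We have $\mathcal R^2\asymp\sqrt d/n+d^{m-1/2}/n^m$, so Theorem 1(a) gives the upper bound. For small $\delta$, Theorem 2 forces $\mathcal R\le C\delta\log^H(1/\delta)$, which gives the lower bound. □

**Table 2.** Exponent of $d$ in $n^\star$ at fixed small accuracy.

| Log | $H=1$ | $H=2$ | $H=4$ | $H=8$ |
|---|---|---|---|---|
| Isolated transitions | 1/2 | 3/4 | 7/8 | 15/16 |
| Two-step windows | 1/2 | 1/2 | 3/4 | 7/8 |
| Whole episodes | 1/2 | 1/2 | 1/2 | 1/2 |

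*Remark* 1 (Learning needs order $d$ windows). Take independent states $s_h\sim N(0,I_{d-1})$ and actions $\pm1$. Let the only reward be $y_1=\frac14(a_1\langle u,s_1\rangle+e)$, with $e$ standard normal and $u$ uniform on the unit sphere. By reflection symmetry, the posterior mean $\bar u$ is the posterior mean of the projection of $u$ onto the $n$ observed first states. Hence $\mathbb E\|\bar u\|^2\le n/(d-1)$. The posterior value of any policy is at most $\|\bar u\|V^\star$, so a learner earns on average at most the fraction $\sqrt{n/(d-1)}$ of $V^\star$.

### 4.4. Why the next state must also enter linearly

The model of [9] makes the transition law linear in the current features and leaves its dependence on the next state unrestricted. That is not enough.

**Theorem 3** (One-sided linearity). *Let $H=K=2$, with uniform logging, Gaussian features as in Theorem 2, and A1. Suppose that, for each action, the mean reward and the transition law are exactly linear in the current features. For large $d$, no estimator using at most $d/9$ whole episodes has error at most $c/\log d$ with probability $2/3$ throughout this class.*

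*Proof.* The first action adds a rapid oscillation to the next-state density along the unknown reward direction. This changes the value but is invisible until that direction has been located. Details are in Appendix B.4. □

Under A3 with $\zeta=o(1/\log d)$, the same accuracy costs $O(\sqrt d\log^2d)$ episodes.

## 5. The instrument: a backward valuation pass

Call $1,1+\ell,\dots,1+(m-1)\ell$ the *cut steps*. The algorithm builds functions $G_h$ and $U_h$ of a trajectory. The Poisson mean $\nu$ and the variance bounds supplied to Proposition 1 are set in Appendix B.2.

**Algorithm 1** (Backward valuation). Set $U_{H+1}=0$. For $h=H,\dots,1$:

1. Define $G_h=y_h+U_{h+1}$.
2. Draw $N\sim\text{Poisson}(\nu)$, and return $0$ if $N>n$. From each of the first $N$ windows starting at $h$, form the matrix $Z$ whose row $a_h$ is $G_hx_h^\top/\pi_b(a_h\mid s_h)$ and whose other rows vanish.
3. If $h$ is a cut step, apply Proposition 1(a) and set $U_h=\langle\hat w_h,x_h\rangle$.
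4. Otherwise apply Proposition 1(b) and set
$$U_h=\langle\hat v_h,x_h\rangle+\frac{\hat c_{h,a_h}}{\pi_b(a_h\mid s_h)}\,G_h .$$

Return the first coordinate of $\hat w_1$.

The function $G_h$ looks no further than the state at the next cut step, or the end of the episode, so one window suffices to evaluate it. Taking the median of $O(\log(1/\alpha))$ runs on disjoint parts of the log raises the confidence to $1-\alpha$. The result is a two-sided interval for the attainable value, which can replace the one-sided ceiling in the economic gate of [1].

## 6. Discussion

In this model, and in the worst case, finding out how much the best policy earns costs about as much as finding out whether actions matter at all. Both cost polynomially less than learning the policy. The size of the saving depends on the sampling. The single-step threshold $\sqrt d/n$ for a squared effect carries over to whole episodes, but it must be multiplied by $(1+d/n)^{m-1}$ for shorter windows. When features outnumber observations, a small study should therefore follow episodes to their end.

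These claims have several limitations.

(i) The feature laws are assumed known. Assumption A2 excludes a saturated one-hot model, and A4 excludes discrete features. We do not know whether A4 is needed for $\ell\ge2$.

(ii) The constants in Theorem 1(a) grow at least exponentially with $H$, and the accuracy below which Corollary 1 applies shrinks with $H$. We have not optimised the dependence on $K$.

(iii) Theorem 2 needs $\zeta>0$, because a bilinear function of Gaussian features must be clipped to give a density. An error $\zeta=d^{-100}$ costs only logarithms, but we claim no matching lower bound at $\zeta=0$.

(iv) The estimator is explicit, but we do not show that it runs in polynomial time, and we report no experiments.

## Appendix A. Supporting material for Section 3

### Appendix A.1. Transition operators

**Lemma 1.** *Under A2 and A3, $\|P_{h,a}\|_{\rm HS}\le3\kappa^4$. Both $(I-\Pi_h)P_{h,a}$ and $P_{h,a}(I-\Pi_{h+1})$ have operator norm at most $\zeta$.*

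*Proof.* Let $B=x_h^\top M_{h,a}x_{h+1}$ under the product measure, so that $\|B\|_2=\|M_{h,a}\|$. Apply the fourth-moment bound in $x_{h+1}$, and then to each coordinate of $M_{h,a}^\top x_h$. This gives $\|B\|_4\le\kappa^2\|B\|_2$.

Hölder's inequality $\|B\|_2^3\le\|B\|_1\|B\|_4^2$ yields $\|B\|_2\le\kappa^4\|B\|_1\le\kappa^4(1+\zeta)$. Thus $\|P_{h,a}\|_{\rm HS}=\|p_{h,a}\|_2\le3\kappa^4$. The operator with kernel $B$ is annihilated by $I-\Pi_h$ on the left and by $I-\Pi_{h+1}$ on the right, which proves the rest. □

Under A1, $\|r_{h,a}\|\le\epsilon_0^{-1/2}$. Backward induction and Lemma 1 then give
$$\|Q^\star_{h,a}\|+\|V_h^\star\|\le C,\qquad\|(I-\Pi_h)Q_{h,a}^\star\|\le C\zeta. \tag{1}$$

### Appendix A.2. Moment tensors

Put $\alpha_j=(2\kappa j\sqrt d)^{j/2}$ and $\alpha_0=1$. Let $T_j(x)$ be the tensor with entries
$$T_j(x)_{i,i_1,\dots,i_j}=x_i\prod_{k}x_{i_k}-\sum_{k}\mathbf 1[i=i_k]\prod_{k'\ne k}x_{i_{k'}} .$$

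**Lemma 2.** *Let $f$ be square-integrable and $j\ge1$.*

(i) *Under A2, $\|\mathbb E[fx^{\otimes j}]\|\le\alpha_j\|f\|_2$.*

(ii) *Under A2 and A4, $\|\mathbb E[fT_j(x)]\|\le C_\kappa^j\alpha_j\|f\|_2$.*

The tensor in (ii) has order $j+1$ but obeys the bound for order $j$.

*Proof.* (i) For a tensor $A$ of norm one,
$$\mathbb E\langle A,x^{\otimes j}\rangle^2\le\|\mathbb Ex^{\otimes2j}\|=\big(\mathbb E\langle x,x'\rangle^{2j}\big)^{1/2}\le\alpha_j^2 . \tag{2}$$
Cauchy–Schwarz and duality give (i).

(ii) Let $A=(A_1,\dots,A_d)$ be symmetric $j$-tensors with $\sum_i\|A_i\|^2=1$, viewed as homogeneous polynomials. Then
$$JA:=\langle A,T_j(x)\rangle=\sum_i\big(x_iA_i-\partial_iA_i\big).$$
It suffices to show that $\beta_j:=\sup_A\|JA\|_2\le C_\kappa^j\alpha_j$. Note that $\beta_0=1$. The squared coefficient norms of $\partial_1A_i,\dots,\partial_dA_i$ sum to $j^2\|A_i\|^2$.

Since $\partial_l(JA)=A_l+J(\partial_lA)$, A4 and (2) give
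$$\operatorname{sd}(JA)\le\kappa(\alpha_j+j\beta_{j-1}).$$

For the mean, the intercept term $i=1$ contributes at most $\alpha_j+j\alpha_{j-1}$. For $i\ge2$, put $B_i=A_i-\langle\mathbb E\nabla A_i,x\rangle$. Whitening gives $\mathbb E[x_iA_i-\partial_iA_i]=\mathbb E[x_iB_i]$ and $\mathbb Ex_i=0$. Two applications of A4 give
$$|\mathbb E[x_iB_i]|\le\operatorname{sd}(B_i)\le\kappa^2\big(\mathbb E\|\nabla^2A_i\|^2\big)^{1/2}\le\kappa^2j(j-1)\alpha_{j-2}\|A_i\|,$$
which is read as zero when $j=1$. Now $\sum_i\|A_i\|\le\sqrt d$ and $j\sqrt d\,\alpha_{j-2}\le\alpha_j$. Combining the mean and variance bounds,
$$\beta_j\le4\kappa^2j\alpha_j+\kappa j\beta_{j-1}.$$

If $j\le\sqrt d$, then $j\alpha_{j-1}\le\alpha_j$. Hence $\beta_j/\alpha_j\le4\kappa^2j+\kappa\beta_{j-1}/\alpha_{j-1}$, and induction gives the claim. If $j>\sqrt d$, then (2) gives directly $\beta_j\le\alpha_{j+1}+j\sqrt d\,\alpha_{j-1}\le C_\kappa j^2\alpha_j$, which also suffices. □

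## Appendix B. Proofs for Section 4

### Appendix B.1. Proof of Proposition 1

View the $Z_i$ as vectors and put $\lambda=\sigma^2/\nu$. For a smooth vector-valued function $F$, define
$$\hat F=F(0)+\sum_{j=1}^N\nu^{-j}\sum_{i_1<\dots<i_j\le N}\nabla^jF(0)[Z_{i_1},\dots,Z_{i_j}].$$
The map $F\mapsto\hat F$ is linear.

**Lemma 3.** *Suppose $\|\nabla^jF(\vartheta)\|^2\le A(\vartheta)\,j!\,(4\lambda)^{-j}$ for all $j\ge1$ and all $\vartheta$, with $A$ locally bounded. Then $\mathbb E\|\hat F-F(\Theta)\|^2\le A(\Theta)$.*

*Proof.* Let $\mathcal E_t=\prod_{i\le N}(1+\langle t,Z_i\rangle/\nu)$ and $S=\mathbb EZZ^\top/\nu\preceq\lambda I$. The Poisson generating function gives
$$\mathbb E\mathcal E_t=e^{\langle t,\Theta\rangle},\qquad\mathbb E[\mathcal E_t\mathcal E_u]=e^{\langle t+u,\Theta\rangle+t^\top Su}.$$
We may compare coefficients, since $\mathbb E\prod_{i\le N}(1+b\|Z_i\|)^2<\infty$ for all $b>0$.

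For a scalar polynomial $F$, we have $\hat F=F(\partial_t)\mathcal E_t|_{t=0}$ and $F(\partial_t)[t^{\otimes j}e^{\langle t,\Theta\rangle}]_{t=0}=\nabla^jF(\Theta)$. Expanding $e^{t^\top Su}$ therefore gives $\mathbb E\hat F=F(\Theta)$ and
$$\operatorname{Var}\hat F=\sum_{j\ge1}\frac{\langle\nabla^jF(\Theta),S^{\otimes j}\nabla^jF(\Theta)\rangle}{j!}\le\sum_{j\ge1}\frac{\lambda^j}{j!}\|\nabla^jF(\Theta)\|^2. \tag{3}$$
Summing over coordinates extends the inequality to vector-valued polynomials.

For general $F$, let $F_L$ be its Taylor polynomial of degree $L$ at $0$. The hypothesis and Taylor's remainder formula give $\nabla^jF_L(\Theta)\to\nabla^jF(\Theta)$. Since $(i+j)!\le2^{i+j}i!j!$,
$$\|\nabla^jF_L(\Theta)\|\le\sqrt{A(0)j!}\,(2\lambda)^{-j/2}\sum_{i\ge0}\frac{(\|\Theta\|/\sqrt{2\lambda})^i}{\sqrt{i!}} .$$
Thus dominated convergence applies on the right of (3). Also $\hat F_L=\hat F$ once $L\ge N$. Fatou's lemma bounds the mean squared error by $A(\Theta)\sum_{j\ge1}4^{-j}$. □

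*Smoothing.* Let $\omega_1,\dots,\omega_K$ be independent with density $k(t)\propto(\sin(t/4)/t)^4$, and put
$$g(q)=\mathbb E\max_a(q_a+\eta\omega_a),\qquad\eta=C_0\eta_0 .$$
Then $|g(q)-\max_aq_a|\le C\eta$. Bernstein's inequality states that an integrable entire function of exponential type one satisfies $\|k'\|_{L^1}\le\|k\|_{L^1}$ [20]. Hence every derivative of $k$ has $L^1$ norm at most one.

Each $\partial_ag$ is an indicator function convolved with the density of $\eta\omega$. For every tuple $\mathbf a=(a_1,\dots,a_j)$ with $j\ge1$, it follows that
$$|\partial_{\mathbf a}g|\le\eta^{1-j}. \tag{4}$$
Define
$$F(\vartheta)=\mathbb E[x\,g(\vartheta x)],\qquad c(\vartheta)=\mathbb E[\nabla g(\vartheta x)],\qquad v(\vartheta)=F(\vartheta)-\vartheta^\top c(\vartheta).$$
These functions are known, and they are smooth because $x$ has all moments. Since projection is a contraction, $\|F(\Theta)-w(\Theta)\|\le C\eta$.

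We have $\eta^2=C_0^2\lambda\sqrt d$ and $j^j\le e^jj!$. For $C_0=C_0(K,\kappa)$ large enough, all $j\ge1$ therefore satisfy
$$K^j\eta^{-2j}\max\big\{\alpha_j^2,\ C_\kappa^{2j}\alpha_j^2,\ d^{-1/2}\alpha_{j+1}^2\big\}\le j!\,(4\lambda)^{-j}. \tag{5}$$

*Part (a).* Take $\hat w=\hat F$. The tensor $\nabla^jF$ has $K^j$ blocks $\mathbb E[\partial_{\mathbf a}g\;x^{\otimes(j+1)}]$. By Lemma 2(i), (4) and (5), Lemma 3 applies with $A=\sqrt d\,\eta^2$.

The blocks of $\nabla^j\langle u,F\rangle$ are $\mathbb E[fx^{\otimes j}]$ with $f=\langle u,x\rangle\partial_{\mathbf a}g$ and $\|f\|_2\le\eta^{1-j}$. Here Lemma 3 applies with $A=\eta^2$. Adding the smoothing bias proves (a).

*Part (b).* Take the estimators $\hat c$ and $\hat v$ of the functions $c$ and $v$. Lemma 3 applies to $c$ with $A=K$, and $c(\Theta)$ is a probability vector. Thus $\mathbb E\|\hat c\|^2\le C$.

Hold the true $\Theta$ fixed and put
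$$\Psi(\vartheta)=F(\vartheta)-(\vartheta-\Theta)^\top c(\vartheta).$$
By linearity $\hat\Psi=\hat v+\Theta^\top\hat c$, and $\Psi(\Theta)=F(\Theta)$. By the product rule, block $\mathbf a$ of $\nabla^j\Psi(\vartheta)$ is
$$\mathbb E[\partial_{\mathbf a}g(\vartheta x)\,T_j(x)]-(\vartheta-\Theta)^\top(\nabla^jc(\vartheta))_{\mathbf a}.$$
Lemma 2(ii), (4) and (5) show that Lemma 3 applies with $A(\vartheta)=2\eta^2+2K\|\vartheta-\Theta\|^2$. This equals $2\eta^2$ at $\Theta$. Adding the smoothing bias proves (b). □

### Appendix B.2. Proof of Theorem 1

At step $h$ we condition on the estimates made at later steps. These are independent of the windows starting at $h$. We analyse each step as if windows were unlimited and count $N>n$ as a failure.

Put $\tilde Q_{h,a}=\mathbb E[G_h\mid s_h,a_h=a]$ and $\tilde U_h=\mathbb E[U_h\mid s_h]$. The Markov property gives
$$\tilde Q_{h-1,a}=r_{h-1,a}+P_{h-1,a}\tilde U_h,\qquad \tilde U_h=\begin{cases}\hat w_h,&h\text{ a cut step},\\ \hat v_h+\sum_a\hat c_{h,a}\tilde Q_{h,a},&\text{otherwise.}\end{cases} \tag{6}$$
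The matrix $Z$ has mean $\Theta_h$, with rows $\theta_{h,a}=\Pi_h\tilde Q_{h,a}$. Write $w_h=w(\Theta_h)$. Cauchy–Schwarz, A1 and A2 give
$$\mathbb E\langle Z,A\rangle^2\le(\kappa/\epsilon_0)^2\|G_h\|_4^2\,\|A\|^2. \tag{7}$$

*Part (a).* If $\mathcal R>1$, return $0$ and use (1). Otherwise take $\nu=n/(100H)$, so that $\Pr(N>n)\le1/(100H)$. Put $\varepsilon=\mathcal R+\zeta\le2$, and let $k_h\le m-1$ count the cut steps after $h$.

We construct constants $C_H,\dots,C_1\ge1$ such that, with probability at least $1-(H-h)/(20H)$,
$$\max_a\|\tilde Q_{h,a}-Q^\star_{h,a}\|\le C_h\varepsilon,\qquad\|G_h\|_4\le\sigma_h:=C_h(1+d/n)^{k_h/2}. \tag{8}$$
This holds at $h=H$, where $G_H=y_H$. Assume it at $h$. By (7), Proposition 1 applies with $\sigma=\kappa\sigma_h/\epsilon_0$, and
$$\eta_0\le C\sigma_hd^{1/4}n^{-1/2}\le C\mathcal R.$$

By (1) and (8), both $\|\theta_{h,a}-Q^\star_{h,a}\|$ and $\|\theta_{h,a}-\tilde Q_{h,a}\|$ are at most $C\varepsilon$. The maximum is Lipschitz, so
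$$\|w_h-\Pi_hV_h^\star\|\le C\varepsilon,\qquad\|w_h\|+\|\Theta_h\|\le C. \tag{9}$$
For $h\ge2$, Lemma 1 then gives $\|P_{h-1,a}(w_h-V_h^\star)\|\le C\varepsilon$. By (6), it remains to bound $P_{h-1,a}(\tilde U_h-w_h)$ and $G_{h-1}$. We use Markov's inequality, with total failure probability at most $1/(25H)$ at this step.

*If $h$ is a cut step,* the second-moment matrix of $\hat w_h-w_h$ is at most $C\eta_0^2I$. Therefore
$$\mathbb E\|P_{h-1,a}(\hat w_h-w_h)\|^2\le C\eta_0^2\|P_{h-1,a}\|^2_{\rm HS}\le C\eta_0^2, \tag{10}$$
which yields the first half of (8) at $h-1$. Also
$$\|G_{h-1}\|_4\le1+\kappa\|\hat w_h\|\le C(1+d^{1/4}\eta_0)\le C\sigma_h(1+d/n)^{1/2}.$$
This is the second half, because $k_{h-1}=k_h+1$.

*If $h$ is not a cut step,* then
$$\tilde U_h-w_h=\Big(\hat v_h+\sum_a\hat c_{h,a}\theta_{h,a}-w_h\Big)+\sum_a\hat c_{h,a}(\tilde Q_{h,a}-\theta_{h,a}).$$
Proposition 1(b) bounds $\|\hat c_h\|$ by $C$ and the first bracket by $C\eta_0$. Hence $\|\tilde U_h-w_h\|\le C\varepsilon$, and (9) gives $\|\hat v_h\|\le C$. Finally,
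$$\|G_{h-1}\|_4\le1+\kappa\|\hat v_h\|+\epsilon_0^{-1}\|\hat c_h\|\sigma_h\le C\sigma_h ,$$
and $k_{h-1}=k_h$. This completes the induction.

The first coordinate of $\Pi_1V_1^\star$ is $V^\star$. Equation (9) and the directional bound of Proposition 1(a) at $h=1$ prove (a).

*Part (b).* Constants in this part do not depend on $H$ or $C_\star$. Run Algorithm 1 with $\ell=1$, $\nu=n/2$ and $\sigma=4\kappa^2H/\epsilon_0$, and clip the output to $[-H,H]$. Chebyshev's inequality gives $\Pr(N>n)\le2/n\le1/(100H)$.

Put $\varepsilon=H^{3/2}d^{1/4}n^{-1/2}+H\zeta$. We may assume that $\sqrt{C_\star}\,\varepsilon$ is below a small constant, since otherwise the bound $2H$ suffices. Let $\bar V_h=\max_a\langle\theta_{h,a},x_h\rangle$ and $\bar V_{H+1}=0$, so that $w_h=\Pi_h\bar V_h$. Suppose inductively that, for $h<j\le H$,
$$\|\bar V_j\|\le2H,\qquad\|\hat w_j\|\le3H,\qquad\max_a\|P_{j-1,a}(\hat w_j-w_j)\|\le C\varepsilon. \tag{11}$$
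By (6) and Lemma 1, the residual
$$e_j=\max_a\big|\langle\theta_{j,a},x_j\rangle-r_{j,a}-P_{j,a}\bar V_{j+1}\big|$$
has norm at most $C\varepsilon$ for every $j\ge h$.

Backward induction bounds $|\bar V_h-V_h^\star|$ pointwise by the optimal value of the process with rewards $e_j$. Follow $\pi_b$ up to step $h$ and that process's optimal policy afterwards. Jensen's inequality and the density bound give
$$\|\bar V_h-V^\star_h\|\le\sqrt{C_\star}\sum_{j\ge h}\|e_j\|\le CH\sqrt{C_\star}\,\varepsilon\le H. \tag{12}$$
Hence $\|\bar V_h\|\le2H$.

Since $\|G_h\|_4\le4\kappa H$, Proposition 1(a) applies with $\eta_0\le CHd^{1/4}n^{-1/2}$. Outside an event of probability $1/(25H)$, (10) gives the third bound of (11) at $h$, and
$$\|\hat w_h-w_h\|\le CH^{3/2}\sqrt{d/n}\le H.$$
This closes the induction. Equation (12) and the directional bound at $h=1$ prove (b). □

### Appendix B.3. Proof of Theorem 2

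We use two standard facts.

(F1) An $N\times D$ standard Gaussian matrix $X$ satisfies, with probability at least $1-2e^{-t^2/2}$, $\big|\|X^\top v\|-\sqrt D\big|\le\sqrt N+t$ for every unit $v\in\mathbb R^N$ [21].

(F2) Under a density proportional to $e^{-\Phi}$ with $\nabla^2\Phi\succeq\gamma I$, an $L$-Lipschitz function satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{L^2/(2\gamma)}$ [19].

Let $D=d-1$, $\mu_h=N(0,I_D)$ and $x_h=(1,s_h)$. Code the first action as $a=1$ and all others as $a=-1$. Fix a smooth odd function $\varphi_0$ with $\varphi_0(t)=t$ for $|t|\le\frac14$, $|\varphi_0|\le\frac12$, $0\le\varphi_0'\le1$ and bounded second derivative. Put
$$\varphi(t)=\varphi_0(\tau t),\qquad\tau=c_1/\sqrt{\log(e/\zeta)},$$
where $c_1=c_1(H)$ is small. The constants $C$ below do not depend on $c_1$.

Independently draw $u_1$ uniformly from the unit sphere and $u_2,\dots,u_H$ from $N(0,I_D/D)$. Put $f_h(s)=\varphi(\langle u_h,s\rangle)$, which has mean zero under $\mu_h$.

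For an independent copy $u_1'$, let $\varrho=\mathbb E_s[\varphi(\langle u_1,s\rangle)\varphi(\langle u_1',s\rangle)]$. The Hermite expansion of the odd function $\varphi$ shows that $\varrho$ is symmetric and $|\varrho|\le\tau^2|\langle u_1,u_1'\rangle|$. The even moments of $\langle u_1,u_1'\rangle$ are at most those of $N(0,1/D)$. Hence
$$\mathbb Ee^{A\varrho}\le e^{\tau^4A^2/(2D)},\qquad\mathbb Ee^{n\varrho^2}\le(1-2\tau^4n/D)^{-1/2}, \tag{13}$$
the second bound holding when $2\tau^4n<D$.

*The case $H=1$ or $n>d$.* Make the states independent. Let the only reward be $y_1=\pm1$ with mean $\iota baf_1(s_1)$, where $\iota\in\{0,1\}$ and $b=\min\{1,d^{1/4}n^{-1/2}\}$. Then $V^\star=\iota b\,\mathbb E|f_1|$. The chi-square divergence between the two laws of the log satisfies
$$1+\chi^2=\mathbb E(1+b^2\varrho)^n\le e^{\tau^4}.$$
Here $b\ge c\min\{1,\mathcal R\}$, and A3 holds by the tail bound in Step 1. This proves the theorem in this case. From now on, let $H\ge2$ and $n\le d$.

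*Step 1: the construction.* Put $b=\min\{1,\mathcal R\}$ and
$$p_{1,a}(s,s')=1+\iota af_1(s)f_2(s'),\qquad p_{h,a}(s,s')=1+f_h(s)f_{h+1}(s')\quad(2\le h<H).$$
These densities preserve the Gaussian marginals. The only reward is $y_H=\pm1$, with mean $bf_H(s_H)$. The logging policy has value zero, the process is decoupled when $\iota=0$, and
$$V^\star=\iota\,b\,\mathbb E|f_1|\prod_{h=2}^H\mathbb Ef_h^2 .$$

For $d\ge d_0(H)$, all $\|u_h\|$ lie in $[\frac12,2]$ with probability at least $0.99$. On this event $V^\star\ge\iota cb\tau^{2H-1}$. A Gaussian tail bound also gives $\|f_h-\tau\langle u_h,\cdot\rangle\|\le Ce^{-c/\tau^2}$, so A3 holds for small $c_1$. It suffices to show that the two mixture laws of the log are within $0.1$ in total variation.

*Step 2: conditioning.* Let $\mathcal Z$ be the log with its $n$ step-one states deleted, and let $u=(u_2,\dots,u_H)$. Since $f_1$ has mean zero, the law of $(u,\mathcal Z)$ depends on neither $\iota$ nor $u_1$.

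Let $\xi_i$ be the value of $f_2$ at the second state of the $i$th window starting at step one, and let $a_i$ be that window's first action. Given all parameters and $\mathcal Z$, the deleted states are independent with densities $1+\iota a_i\xi_if_1$ relative to $\mu_1$. Their conditional chi-square divergence therefore satisfies
$$1+\chi^2(\mathcal Z)=\mathbb E\prod_i(1+\varrho\,\xi_i\xi_i')\le\mathbb Ee^{\varrho\langle\xi,\xi'\rangle}. \tag{14}$$
Here $\xi$ and $\xi'$ come from independent posterior draws of $u$, and $\varrho$ is independent of both.

*Step 3: the posterior.* Let $t=Xu$ list the numbers $\langle u_h,s\rangle$ over all states $s$ recorded in $\mathcal Z$, where $h$ is the step of $s$. The posterior density is proportional to
$$\exp\big(-\tfrac D2\|u\|^2+\Lambda_0(t)+\Lambda_1(t)\big).$$
The function $\Lambda_0$ sums $\log(1+\varphi(t_i)\varphi(t_j))$ over consecutive states within windows. The function $\Lambda_1$ sums $\log(1+by\varphi(t_i))$ over the observed final rewards.

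Thus $\Lambda_0$ is even, and its Hessian is block diagonal by window. Both Hessians are tridiagonal with entries $O(\tau^2)$, so their operator norms are at most $C\tau^2$. Also $\|\nabla\Lambda_1\|\le Cb\tau\sqrt n$.

The matrix $X$ is block diagonal by step. Each block has at most $Hn$ rows, which come from distinct windows and are independent standard Gaussian vectors. By (F1), with probability at least $0.99$ the matrix $\Gamma=XX^\top/D$ satisfies
$$\|\Gamma-I\|_{\rm op}\le C\sqrt{n/d}. \tag{15}$$
Fix such a $\mathcal Z$. For small $c_1$, the posterior satisfies (F2) with $\gamma=D/2$. The map $u\mapsto\xi$ is $C\tau\sqrt D$-Lipschitz. Writing $\bar\xi$ for its posterior mean, we obtain, for small $c_1$,
$$\mathbb Ee^{\langle v,\xi\rangle}\le e^{\langle v,\bar\xi\rangle+\|v\|^2}\quad\text{for all }v.$$
Apply this with $v=\varrho\xi'$ and then with $v=\varrho\bar\xi$. Since $\|\xi\|^2\le n/4$, (14) becomes
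$$1+\chi^2(\mathcal Z)\le\mathbb E\exp\big(\varrho\|\bar\xi\|^2+n\varrho^2/2\big). \tag{16}$$

*Step 4: decay across windows.* We show that
$$\|\bar\xi\|^2\le Cb^2n\,(n/d)^{m-1}. \tag{17}$$
Give a window starting at $h$ the level $\lfloor(H-h)/\ell\rfloor$. Windows containing $y_H$ have level $0$, and those starting at step one have level $m-1$. Two windows that share a step have levels differing by at most one.

Let $W$ multiply each coordinate of $t$ by $(d/n)^{k/2}$, where $k$ is its window's level. Then $W$ commutes with the Hessian of $\Lambda_0$ and fixes $\nabla\Lambda_1$. Partitioned by level, $\Gamma-I$ has at most $3m$ nonzero blocks. Conjugation by $W$ multiplies each by at most $\sqrt{d/n}$, so (15) gives
$$\|W\Gamma W^{-1}\|_{\rm op}\le C.$$

The posterior is stationary for the Langevin diffusion
$$\mathrm du=\big[-u+D^{-1}X^\top\nabla(\Lambda_0+\Lambda_1)(Xu)\big]\mathrm d\varsigma+\sqrt{2/D}\,\mathrm dB_\varsigma ,$$
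whose drift is globally Lipschitz. Let $\tilde u$ solve the same equation without $\Lambda_1$, driven by the same Brownian motion. Start each process in its stationary law. The difference $z=X(u-\tilde u)$ satisfies
$$\dot z=-z+\Gamma\big(\mathcal Hz+\nabla\Lambda_1(Xu)\big),$$
where $\mathcal H$ is the average of $\nabla^2\Lambda_0$ between $X\tilde u$ and $Xu$. Multiplying by $W$ gives, for almost every $\varsigma$,
$$\frac{\mathrm d}{\mathrm d\varsigma}\|Wz\|\le-(1-C\tau^2)\|Wz\|+Cb\tau\sqrt n .$$
For small $c_1$, it follows that $\|Wz_\varsigma\|\le e^{-\varsigma/2}\|Wz_0\|+Cb\sqrt n$.

The law of $\tilde u$ is symmetric and $\xi$ is odd, so $\mathbb E\xi(\tilde u_\varsigma)=0$. The coordinates defining $\xi$ have level $m-1$, and $\varphi$ is $1$-Lipschitz. Therefore
$$\|\bar\xi\|\le(n/d)^{(m-1)/2}\,\mathbb E\|Wz_\varsigma\|.$$
Letting $\varsigma\to\infty$ proves (17).

*Step 5: conclusion.* Since $b\le\mathcal R$ and $n\le d$, (17) gives $\|\bar\xi\|^2\le C\sqrt d$. Cauchy–Schwarz in (16), followed by (13), gives $\chi^2(\mathcal Z)\le C\tau^4$. The total variation distance is at most $0.01+C\tau^2\le0.1$. □

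### Appendix B.4. Proof of Theorem 3

Keep $D=d-1$ and actions $\pm1$. Draw $u\sim N(0,I_D/D)$, and put $L^2=20\log d$ and
$$\psi(t)=\tfrac12\big(\cos Lt-e^{-L^2\|u\|^2/2}\big),\qquad p_{1,a}(s,s')=1+\iota a\,\psi(\langle u,s'\rangle).$$
This is a probability density with respect to $N(0,I_D)$. It does not depend on $s$, so it is linear in the intercept. Under uniform logging, $s_2$ is standard Gaussian. Let $y_1=0$ and $y_2=\frac14(a_2\langle u,s_2\rangle+e)$, with $e$ standard normal.

*Separation.* With probability $0.99$ we have $\|u\|=1+O(d^{-1/2})$, and then A1 holds. For $t\sim N(0,\|u\|^2)$,
$$4V^\star=\mathbb E|t|+\iota\,\big|\mathbb E[|t|\psi(t)]\big| .$$
Two integrations by parts give
$$\int_0^\infty ze^{-z^2/2}\cos(\omega z)\,\mathrm dz=-(1+o(1))\,\omega^{-2}\qquad(\omega\to\infty).$$
So the second term in $4V^\star$ is at least $\iota c/\log d$, while the first is $\sqrt{2/\pi}+O(d^{-1/2})$.

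*Indistinguishability.* Condition on everything in the $N\le d/9$ episodes except the first actions. The joint law of these data and $u$ does not depend on $\iota$. Given $u$ as well, the first actions are independent signs with means $\iota\psi(t_i)$, where $t_i=\langle u,s_{2,i}\rangle$. Replacing $\psi(t_i)$ by $\frac12\cos Lt_i$ changes the joint law by $o(1)$ in total variation.

Let $\Gamma$ be the Gram matrix of the second states, divided by $D$. By (F1), $\Gamma\succeq I/4$ with probability $1-o(1)$. The posterior of $t=(t_i)$ is then Gaussian with covariance $(\Gamma^{-1}+I)^{-1}\succeq I/5$.

We can thus write $t=t'+e'/\sqrt5$, with $e'$ standard Gaussian and independent of $t'$. Given $t'$, the signs are independent, with means at most $e^{-L^2/10}=d^{-2}$ in absolute value. Their law is within $Nd^{-2}$ of uniform in total variation. The two mixture laws are therefore $o(1)$ apart, which proves the theorem. □

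## References

[1] T. Dang, T.H. Phung, S.L. Nguyen, T. Nguyen. Action–outcome coupling: a pre-investment feasibility audit for offline reinforcement learning in supply chain operations. arXiv preprint, November 2026.

[2] W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020. arXiv:1912.06111.

[3] J.N. Lee, W. Kong, A. Pacchiano, V. Muthukumar, E. Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.

[4] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

[5] H. Bastani, O. Bastani, S. Chen. A hierarchy of policy learning problems. arXiv:2607.03385.

[6] Certifying the optimality of a stopping policy. arXiv:2612.47818.

[7] C. Pla, H. Richard, M. Abeille, V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.

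[8] L.F. Yang, M. Wang. Reinforcement learning in feature space: matrix bandit, kernels, and regret bound. ICML, 2020.

[9] C. Jin, Z. Yang, Z. Wang, M.I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

[10] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. COLT, 2024.

[11] V. Tkachuk, G. Weisz, C. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. NeurIPS, 2024.

[12] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 1999.

[13] T.T. Cai, M.G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. 39, 2011.

[14] G. Last, M.D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. Probab. Theory Related Fields 150, 2011.

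[15] R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. Probab. Theory Related Fields 162, 2015.

[16] N. Jiang, L. Li. Doubly robust off-policy value evaluation for reinforcement learning. ICML, 2016.

[17] J.M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys. 34, 1973.

[18] I. Diakonikolas, D.M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[19] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[20] R.P. Boas. *Entire Functions*, Chapter 11. Academic Press, 1954.

[21] K.R. Davidson, S.J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
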